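\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,fullpage,enumitem}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\oyy}{\Omega_{yy}}
\newcommand{\oyx}{\Omega_{yx}}
\newcommand{\ts}{\theta^{*}}
\newcommand{\wht}{\widehat{\theta}}
\newcommand{\wh}{\widehat}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dS}{\mathbb{S}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\de}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bU}{\mathbf{U}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title[A structural prior of arbitrary shape]{A partial graphical model with a structural prior of arbitrary shape: error bounds and two sharp thresholds}
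\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the partial Gaussian graphical model with $q$ responses, penalized by two $\ell_1$ norms and by a structural term that comes from a generalized Gaussian prior of shape $\beta$. Okome Obiang, J\'ez\'equel and Pro\"ia bounded the estimation error in the convex case $\beta\geq 1$. They asked what happens for $\beta\geq 1/2$, and when the precision matrix of the responses is left unpenalized. We answer both questions with a bound that holds for every $\beta>0$, uniformly in the regularization parameters. It sharpens the logarithmic factor in their rate, and it is polynomially smaller when the direct links are dense and agree with the prior. For $\beta<1$ the objective is not convex, and we locate two thresholds. The error bound extends to all stationary points if and only if $\beta\geq 1/2$. All stationary points are global minimizers, whatever the data, if and only if $\beta\geq (q+1)/(q+2)$.
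\end{abstract}

\maketitle

\section{Introduction}

A partial graphical model describes which predictors act directly on which responses. When the predictors are ordered in time or along a genome, one expects neighbors to act alike, and this knowledge can be turned into a penalty. Okome Obiang \textit{et al.} \cite{OJP21} derive such a penalty from a generalized Gaussian prior, whose shape parameter $\beta$ equals $1$ for the Gaussian distribution and $1/2$ for a multivariate Laplace distribution. Their experiments use values of $\beta$ from $1/4$ to $2$. Their theorem covers $\beta\geq 1$, and says that a small enough structural penalty does not spoil the usual sparse rate. Our purpose is to cover every shape, to quantify what the penalty gains, and to determine when the loss of convexity matters. We first fix the notation and recall the model.

\subsection{Notation}

For a matrix $U$, we write $|U|_1$ and $|U|_\infty$ for the elementwise norms, $|U|_1^-$ for the off-diagonal part of $|U|_1$, and $\|U\|_F$ and $\|U\|_2$ for the Frobenius and spectral norms. The inner product is $\langle U,U'\rangle=\tr(U^\top U')$, the Euclidean norm of a vector is $\|v\|$, and $\sym(U)=(U+U^\top)/2$. The positive semi-definite and positive definite matrices of size $d$ form the cones $\dS_+^d$ and $\dS_{++}^d$, and $\preceq$ is the associated order. For $A\in\dS_+^d$, we set $\|U\|_A^2=\tr(UAU^\top)$ if $U$ has $d$ columns, and $\|v\|_A^2=v^\top Av$ if $v\in\dR^d$. Finally, $x_+=\max\{x,0\}$.

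\subsection{The partial graphical model}

We observe $n$ independent pairs $(Y_i,X_i)\in\dR^q\times\dR^p$ with
\[
X_i\sim\mathcal N(0,\Sigma_{xx}^*)\qquad\text{and}\qquad Y_i\,|\,X_i\sim\mathcal N\big(-\oyy^{*\,-1}\oyx^*X_i,\ \oyy^{*\,-1}\big).
\]
The parameter $\ts=(\oyy^*,\oyx^*)$ belongs to $\Theta=\dS_{++}^q\times\dR^{q\times p}$, and its support is denoted by $S$. The block $\oyx^*$ holds the direct links. Let $S_{yy}$, $S_{yx}$ and $S_{xx}$ be the empirical means of $Y_iY_i^\top$, $Y_iX_i^\top$ and $X_iX_i^\top$. Following Sohn and Kim \cite{SK12} and Yuan and Zhang \cite{YZ14}, the penalized conditional likelihood of $\theta=(\oyy,\oyx)$ is the convex function
\begin{align*}
G(\theta)={}&-\ln\det\oyy+\langle S_{yy},\oyy\rangle+2\langle S_{yx},\oyx\rangle+\tr(\oyy^{-1}\oyx S_{xx}\oyx^\top)\\
&+\lambda|\oyy|_1^-+\mu|\oyx|_1 .
\end{align*}
Given a structure matrix $L\in\dS_+^p$, the objective of \cite{OJP21} is
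\begin{equation}\label{Obj}
F(\theta)=G(\theta)+\eta\,u(\theta)^\beta\qquad\text{where}\qquad u(\theta)=\tr(\oyy^{-1}\oyx L\,\oyx^\top).
\end{equation}
The case $\beta=1$ and $\lambda=0$ is the procedure of Chiquet \textit{et al.} \cite{CMR17}.

Theorem 2.1 of \cite{OJP21}, which extends the result of \cite{YZ14} for $\eta=0$, states that the minimizer of $F$ satisfies
\begin{equation}\label{Old}
\|\wht-\ts\|_F^2\ \lesssim\ \frac{|S|\ln(p+q)}{n}
\end{equation}
with high probability once $n\gtrsim|S|\ln(p+q)$. It assumes that $\beta\geq1$, that $\oyx^*L\,\oyx^{*\top}$ is invertible, that $\lambda$ and $\mu$ are proportional to the max norms of the two blocks of the score, and that $\eta$ is small. Its curvature constant involves $p^{\beta-1}$. The conclusion of that paper proposes the cases $\beta\geq1/2$ and $\lambda=0$ as open problems. We know of no later improvement of \eqref{Old} for this estimator. The sequel \cite{OJP23} turns to spike-and-slab priors.

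Several related results are available in linear regression. Hebiri and van de Geer \cite{HvdG11} and Tran \textit{et al.} \cite{TWD22} add a quadratic term to an $\ell_1$ penalty, and the benefit appears in their bounds through a restricted eigenvalue. General powers of a roughness penalty are treated in Chap.~10 of \cite{vdG00}. Bellec \textit{et al.} \cite{BLT18} show that the Lasso reaches the minimax rate $s\ln(\de p/s)/n$ with a tuning that does not depend on the confidence level. Loh and Wainwright \cite{LW15} bound the error of all stationary points for coordinatewise, weakly convex penalties under a side constraint. Their framework does not contain \eqref{Obj}, where the penalty couples all the coordinates and depends on the unknown precision matrix.

\subsection{Organization of the paper}

We prove two kinds of results.
\begin{enumerate}
\item Section \ref{SecBound} gives an error bound for all $\beta>0$, $\lambda\geq0$ and $L\in\dS_+^p$, which improves on \eqref{Old}.
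\item Section \ref{SecStat} identifies the values of $\beta$ for which all stationary points are accurate, and those for which they are always global minimizers.
\end{enumerate}
Section \ref{SecConclu} lists what remains open, and Section \ref{SecPro} contains the proofs. The constants are collected in the Appendix.

\section{Error bounds for every shape parameter}\label{SecBound}

We call $\wht\in\Theta$ a \emph{stationary point} of $F$ if
\[
\liminf_{\eps\downarrow0}\ \frac{F(\wht+\eps(\theta-\wht))-F(\wht)}{\eps}\ \geq\ 0\qquad\text{for all }\theta\in\Theta .
\]
Every local minimizer is stationary. For $\beta\geq1$, the objective is convex and its stationary points are its global minimizers. For any $\beta>0$, a global minimizer exists almost surely when $\mu>0$ and $n\geq q$ (Lemma \ref{LemScale}). Our only hypothesis is that, for some $K\geq1$,
\begin{equation}\label{H}\tag{H}
K^{-1}I_p\preceq\Sigma_{xx}^*\preceq KI_p,\qquad K^{-1}I_q\preceq\oyy^*\preceq KI_q\qquad\text{and}\qquad\|\oyx^*\|_2\leq K .
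\end{equation}
Let $s_y$ be the number of non-zero entries of $\oyy^*$, and let $s_x\in[1,pq]$ be a fixed upper bound on that of $\oyx^*$.

The joint effect of the two penalties on $\oyx$ is measured by the effective dimension
\[
D_L(\tau,\kappa)=\dE\min_{|z|_\infty\leq\tau}(g-z)^\top(I_p+\kappa L)^{-1}(g-z),\qquad g\sim\mathcal N(0,I_p),\quad \tau,\kappa\geq0 .
\]
It combines the squared distance to a scaled subdifferential, used in \cite{ALMT14,CRPW12}, with the effective dimension of ridge regression \cite{Zhang05}. It is non-increasing in each argument and continuous in $\kappa$. Moreover, for $x\geq1$,
\begin{equation}\label{PropD}
D_L(\tau,\kappa)\leq\min\big\{p\,\de^{-\tau^2/2},\ \tr(I_p+\kappa L)^{-1}\big\}\qquad\text{and}\qquad D_L(\tau,\kappa/x)\leq x\,D_L(\tau,\kappa).
\end{equation}
These three bounds follow, in order, from $\dE(|g_1|-\tau)_+^2\leq\de^{-\tau^2/2}$, from the choice $z=0$, and from $I_p+\kappa L\preceq x(I_p+\kappa L/x)$. With $a=1/(256K^5)$ and a confidence parameter $t\geq1$, our variance term is
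\[
V(\kappa)=\lambda^2s_y+\mu^2s_x+\frac{q^2\,\de^{-a^2n\lambda^2/2}+q\,D_L(a\mu\sqrt n,\kappa)+q+t}{n}.
\]

The bias can be measured in two ways. The first uses the slope of the structural penalty at $\ts$. As in \cite{OJP21}, up to a sign, let
\[
s_L=u(\ts),\qquad M^*=\oyy^{*\,-1}\oyx^*,\qquad C_A=M^*LM^{*\top},\qquad C_B=2M^*L .
\]
Set $\kappa^*=\eta\max\{\beta,1\}\,s_L^{\beta-1}$ if $s_L>0$ and $\kappa^*=0$ otherwise, and define
\[
\cR_1=V(0)+\sum_{i,j}\big(12\kappa^*|(C_A)_{ij}|-\lambda\big)_+^2+\sum_{i,j}\big(12\kappa^*|(C_B)_{ij}|-\mu\big)_+^2 .
\]
The second uses the height of the penalty, and it takes the reduction of variance into account. For $\rho>0$, let $\kappa_\rho=\eta^{1/\beta}\rho^{1-1/\beta}$. This is the slope of the chord of $x\mapsto\eta x^\beta$ between the origin and the point of height $\rho$. With the constant $c$ of the theorem below, define
\[
\cR_2=\eta s_L^\beta+
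\begin{cases}
\ \inf_{\rho>0}\ \{V(\kappa_\rho)+\rho\}&\text{if }\beta\geq1,\\[1mm]
\ \sup_{0<\rho\leq q/\beta}\ \{V(\kappa_\rho)-c\beta\rho/q\}&\text{if }\beta<1.
\end{cases}
\]
For $\beta=1$, this is simply $\eta s_L+V(\eta)$. In all cases,
\begin{equation}\label{R2}
\eta s_L^\beta+\frac{q+t}{n}\ \leq\ \cR_2\ \leq\ \eta s_L^\beta+V(0).
\end{equation}

\begin{thm}\label{ThmMain}
Assume \eqref{H}. There are constants $c,C>0$, depending only on $K$, with the following property. Fix $L\in\dS_+^p$ and $t\geq1$. With probability at least $1-17\de^{-t}$, simultaneously for all
\[
\beta>0,\qquad\eta\geq0,\qquad\lambda\geq0\qquad\text{and}\qquad\mu\geq(ns_x)^{-1/2},
\]
every global minimizer $\wht$ of $F$ satisfies
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\|\wht-\ts\|_F^2\leq C\,\cR_1$ whenever $\cR_1\leq c$,
\item $\|\wht-\ts\|_F^2+\eta\,u(\wht)^\beta\leq C\,\cR_2$ whenever $\cR_2\leq c$.
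\end{enumerate}
If $1/2\leq\beta<1$ and $\eta s_L^\beta\leq1$, then on the same event both statements hold for every stationary point $\wht$ of $F$.
\end{thm}
\begin{proof}
See Section \ref{SecProThm}.
\end{proof}

The next proposition evaluates these bounds in three situations. Let $\ell_a=|C_A|_\infty$, $\ell_b=|C_B|_\infty$,
\[
\lambda_0=\frac1a\sqrt{\frac{2\ln(\de q^2/s_y)}{n}}\qquad\text{and}\qquad\mu_0=\frac1a\sqrt{\frac{2\ln(\de pq/s_x)}{n}} .
\]

\begin{prop}\label{PropRates}
Assume \eqref{H}.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For any $\beta>0$, if $\lambda\geq\max\{\lambda_0,12\kappa^*\ell_a\}$ and $\mu\geq\max\{\mu_0,12\kappa^*\ell_b\}$, then
\[
\cR_1\leq2(\lambda^2s_y+\mu^2s_x)+t/n .
\]
\item For any $\beta>0$, if $\mu\geq\max\{\mu_0,12\kappa^*\ell_b\}$, then $\eta s_L^\beta\leq K\mu\sqrt{qs_x}/24$. If in addition $\lambda=0$, then
\[
\cR_1\leq3K^4q\,\mu^2s_x+(2q^2+t)/n .
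\]
\item Let $\beta\geq1/2$, $s_x=pq$, $\lambda=0$ and $\mu=(npq)^{-1/2}$, and suppose that $s_L\leq R^2$ with $R>0$. Set $q_\beta=1$ if $\beta\geq1$ and $q_\beta=q$ otherwise. If $\eta=\rho R^{-2\beta}$ for some $\rho>0$ such that
\[
q^2+q\tr(I_p+\rho R^{-2}L)^{-1}+t\ \leq\ \frac{c\,n\rho}{6q_\beta},
\]
then $\cR_2\leq3\rho$.
\end{enumerate}
\end{prop}
\begin{proof}
See Section \ref{SecProCons}.
\end{proof}

It is enough for $\ts$ to be close to a sparse or structured parameter.

\begin{prop}\label{PropOracle}
Let $\ts$ and a deterministic $\bar\theta\in\Theta$ both satisfy \eqref{H}. Compute $s_y$, $s_x$, $s_L$, $\cR_1$ and $\cR_2$ at $\bar\theta$ instead of $\ts$, and let $\bar\cR=\min\{\cR_1,\cR_2\}+\|\bar\theta-\ts\|_F^2$. There are $\bar c,\bar C>0$, depending only on $K$, such that with probability at least $1-5\de^{-t}$, all the points $\wht$ considered in Theorem \ref{ThmMain} satisfy $\|\wht-\ts\|_F^2\leq\bar C\,\bar\cR$ whenever $\bar\cR\leq\bar c$.
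\end{prop}
\begin{proof}
See Section \ref{SecProCons}.
\end{proof}

\begin{rem}[Sparse links]
The conditions $12\kappa^*\ell_a\leq\lambda$ and $12\kappa^*\ell_b\leq\mu$ are, up to constants, the restriction placed on $\eta$ in \cite{OJP21}. So part (i) of Proposition \ref{PropRates} gives \eqref{Old} for every $\beta>0$, with constants free of $\beta$ and $p$ and with no rank condition on $\oyx^*L\,\oyx^{*\top}$. At $(\lambda,\mu)=(\lambda_0,\mu_0)$, it gives the smaller bound
\[
\|\wht-\ts\|_F^2\ \lesssim\ \frac{s_y\ln(\de q^2/s_y)+s_x\ln(\de pq/s_x)+t}{n}
\]
as soon as the right-hand side is small. For $q=1$, this is the minimax order of sparse regression \cite{BLT18}. The confidence parameter is now added to the complexity, whereas it is multiplied by $|S|$ in \cite{OJP21,YZ14}. Part (ii) shows that $\lambda=0$ yields the same rate when $q$ is bounded. Since the event of Theorem \ref{ThmMain} does not depend on $(\beta,\eta,\lambda,\mu)$, the bounds may be evaluated at values selected from the data.
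\end{rem}

\begin{rem}[Gain due to the structure]
The experiments of \cite{OJP21} use the first difference matrix, defined by $\|v\|_L^2=\frac12\sum_j(v_{j+1}-v_j)^2$. Its eigenvalues are $1-\cos(\pi j/p)\geq2j^2/p^2$ for $0\leq j<p$, so that $\tr(I_p+\kappa L)^{-1}\leq1+2p/\sqrt\kappa$. For bounded $q$ and any $\beta\geq1/2$, part (iii) then gives
\[
\|\wht-\ts\|_F^2\ \lesssim\ \Big(\frac{pR}{n}\Big)^{2/3}+\frac tn
\]
at every stationary point, when the right-hand side is small. Suppose for instance that the rows of $\oyx^*$ have entries $p^{-1/2}f_i(j/p)$ for fixed Lipschitz functions $f_i$. One can take $R\asymp1/p$, and the squared error has the classical nonparametric order $n^{-2/3}$, however large $p$ is. Here $|S|$ is of order $p$, so \eqref{Old} says nothing unless $n\gtrsim p\ln p$.
\end{rem}

\section{Stationary points of the non-convex objective}\label{SecStat}

If $\beta<1$, $\eta>0$ and $L\neq0$, then $F$ is never convex. Indeed, by \eqref{Ray} below, $x\mapsto F(x\theta)$ is strictly concave for large $x$ when $u(\theta)>0$. The main consequence of convexity nevertheless survives on an explicit interval.

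\begin{thm}\label{ThmDet}
Let $q\geq1$ and $\beta>0$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $\beta\geq\frac{q+1}{q+2}$, then every stationary point of $F$ is a global minimizer. This holds for all $n$ and $p$, all samples, all $L\in\dS_+^p$ and all $\lambda,\mu,\eta\geq0$.
\item If $\beta<\frac{q+1}{q+2}$, then there are $n$, $p$, $L\in\dS_{++}^p$ and $\mu,\eta>0$ such that, with $\lambda=0$ and for all samples in a non-empty open set, $F$ has a local minimizer that is not global.
\end{enumerate}
\end{thm}
\begin{proof}
See Section \ref{SecProGeo}.
\end{proof}

For typical samples from the model, the threshold drops to $1/2$.

\begin{thm}\label{ThmStat}
Assume \eqref{H} and $n\geq q$, and let $\lambda\geq0$ and $\mu\geq(ns_x)^{-1/2}$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Almost surely on the event of Theorem \ref{ThmMain}, if $\beta>1/2$ and $\cR_2\leq\min\{c,(2\beta-1)/C\}$, then every stationary point of $F$ is a global minimizer.
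\item If $\beta<1/2$ and $\eta>0$, then almost surely $F$ has a local minimizer such that $\oyx L=0$.
\end{enumerate}
\end{thm}
\begin{proof}
See Section \ref{SecProGeo}.
\end{proof}

\begin{rem}[Sharpness of the Laplace case]
When $L$ is invertible, the local minimizer in (ii) has no direct link at all. Its error is at least $\|\oyx^*\|_F$, for every $n$ and however small $\eta$ is. Hence the last assertion of Theorem \ref{ThmMain} fails for each $\beta<1/2$. On the other side, for fixed $q$ and $\beta>1/2$, the condition in (i) holds for the sparse tunings of Proposition \ref{PropRates} as soon as their bound on $\cR_1$ is small. This follows from \eqref{R2} and the bound on $\eta s_L^\beta$ in that proposition.
\end{rem}

\begin{rem}[Origin of the second threshold]
St\"adler \textit{et al.} \cite{SBG10} make a scalar regression convex by dividing the coefficients by the noise level. The matrix analogue is the change of variables $(\oyy^{1/2},\oyy^{-1/2}\oyx)$. It makes $F$ convex for all $\beta\geq1/2$ when $\lambda=\mu=0$. The gap between $1/2$ and $(q+1)/(q+2)$ is therefore caused by the $\ell_1$ penalization.
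\end{rem}

\begin{rem}[Computation]
For $\beta>1/2$, the function $F$ is the sum of a differentiable term and of two convex terms, one for each block. A fixed point of the alternating minimization used in \cite{OJP21} is thus stationary, and it is a global minimizer under part (i) of either theorem.
\end{rem}

\section{Conclusion}\label{SecConclu}

The guarantee of \cite{OJP21} holds, in a sharper form, for every shape of the prior and without a penalty on $\oyy$. The Laplace prior is the last one for which the guarantee applies to all stationary points, and the exact range in which stationarity always implies optimality is $\beta\geq(q+1)/(q+2)$. Some questions are left open. We have not optimized the dependence on $K$, so the constants in $\lambda_0$ and $\mu_0$ are conservative, and our improvement over \cite{OJP21} concerns rates and ranges rather than numerical constants. We do not know whether the factor $q$ in part (ii) of Proposition \ref{PropRates}, or the factor $q_\beta$ in part (iii), is needed when there are many responses. Finally, at $\beta=1/2$ we prove that all stationary points are accurate, but not that they are global minimizers.

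\section{Technical proofs}\label{SecPro}

We begin with some algebraic identities and Gaussian inequalities. We then prove the error bounds, and finally the results on stationary points. To lighten the formulas, we write $\theta=(\Lambda,\Gamma)$ and $M=\Lambda^{-1}\Gamma$, and these matrices inherit any index carried by $\theta$. We also set
\[
P(\theta)=\eta\,u(\theta)^\beta,\qquad G_\kappa=G+\kappa u\qquad\text{and}\qquad\varphi(\nu)=\nu-1-\ln\nu\geq0 .
\]
The symbols $c'$ and $C'$ denote positive constants that depend only on $K$ and may change from line to line.

\subsection{Linear algebra and Gaussian tools}

Note that $G(\theta)=-\ln\det\Lambda+H(\theta)$, where
\begin{equation}\label{DefH}
H(\theta)=\frac1n\sum_{i=1}^n\|\Lambda^{-1/2}(\Lambda Y_i+\Gamma X_i)\|^2+\lambda|\Lambda|_1^-+\mu|\Gamma|_1
\end{equation}
is non-negative and homogeneous of degree one.

\begin{lem}\label{LemExp}
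For $A\in\dS_+^p$, let $u_A(\theta)=\tr(\Lambda^{-1}\Gamma A\Gamma^\top)$. Let $\theta,\theta_0\in\Theta$, let $W=\Gamma-\Lambda M_0=\Lambda(M-M_0)$, and let $\nu_1,\dots,\nu_q$ be the eigenvalues of $\Lambda_0^{-1}\Lambda$. Then
\begin{align*}
u_A(\theta)&=u_A(\theta_0)-\langle M_0AM_0^\top,\Lambda-\Lambda_0\rangle+2\langle M_0A,\Gamma-\Gamma_0\rangle+\tr(\Lambda^{-1}WAW^\top),\\
-\ln\det\Lambda&=-\ln\det\Lambda_0-\langle\Lambda_0^{-1},\Lambda-\Lambda_0\rangle+\sum_i\varphi(\nu_i).
\end{align*}
In particular, $u$, $H$ and $G$ are convex.
\end{lem}
\begin{proof}
Expanding $W$ gives $\tr(\Lambda^{-1}WAW^\top)=u_A(\theta)-2\langle M_0A,\Gamma\rangle+\langle M_0AM_0^\top,\Lambda\rangle$. This vanishes at $\theta=\theta_0$, which yields the first identity. The second is the definition of $\varphi$. Both remainders are non-negative.
\end{proof}

\begin{lem}\label{LemScale}
Let $\beta>0$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
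\item Every stationary point satisfies $\beta P(\wht)\leq q$.
\item For every $\theta\in\Theta$, there is $\theta'\in\Theta$ with $F(\theta')\leq F(\theta)$ and $\beta P(\theta')\leq q$.
\item If $\mu>0$ and $S_{yy}$ is invertible, then the sublevel sets of $G$ and $F$ are compact in $\Theta$. They stay in a fixed compact set under small changes of the sample and any change of $(\eta,L)$.
\end{enumerate}
\end{lem}
\begin{proof}
For $x>0$,
\begin{equation}\label{Ray}
F(x\theta)=-q\ln x-\ln\det\Lambda+xH(\theta)+x^\beta P(\theta).
\end{equation}
Wherever the derivative in $x$ is non-positive, we have $\beta P(x\theta)\leq q$. This is the case at $x=1$ if $\theta$ is stationary, and at a minimizer of \eqref{Ray} over $(0,1]$ in general. This proves (i) and (ii). Next, $H(\theta)\geq\mu|\Gamma|_1$ and $H(\theta)\geq\lambda_{\min}(S_{yy})\tr\Lambda-2|S_{yx}|_\infty|\Gamma|_1$. Hence $F\geq G\geq-\ln\det\Lambda+\eps(\tr\Lambda+|\Gamma|_1)$ for some $\eps>0$ that is locally uniform in the sample, and (iii) follows.
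\end{proof}

We use four classical facts, in which $g$ is a standard Gaussian vector and $\mathbf G$ is a standard Gaussian matrix with $n$ rows.
\begin{enumerate}[label=(G\arabic*)]
\item If $f$ is $1$-Lipschitz, then $\dP(f(g)>\dE f(g)+\sqrt{2t})\leq\de^{-t}$ (Thm.~5.6 of \cite{BLM13}).
\item If $\mathbf G$ has $q$ columns, then $\dP(\|\mathbf G\|_2>\sqrt n+\sqrt q+\sqrt{2t})\leq\de^{-t}$ (Thm.~II.13 of \cite{DS01}).
\item If $T$ is a non-empty closed subset of the unit sphere, then $\dE\min_{v\in T}\|\mathbf Gv\|\geq\frac34\sqrt n-\dE\max_{v\in T}\langle g,v\rangle$. This is Gordon's inequality (\cite{Gordon88}, or Thm.~3.2 of \cite{CRPW12}), since a standard Gaussian vector of $\dR^n$ has mean norm at least $\sqrt{2n/\pi}$.
\item If $f$ is convex and $\zeta$ is centered Gaussian with covariance $\preceq I$, then $\dE f(\zeta)\leq\dE f(g)$. To see this, complete $\zeta$ with an independent Gaussian vector and apply Jensen's inequality.
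\end{enumerate}

\begin{lem}\label{LemGauss}
Let $\zeta$ be a centered Gaussian $q\times m$ matrix whose vectorization has covariance $\preceq I$. Let $L\in\dS_+^m$, $\tau_0>0$ and $t\geq1$. With probability at least $1-2\de^{-t}$, for all $\tau\in\{0,\tau_0,2\tau_0,4\tau_0,\dots\}$, all $\kappa\geq0$ and all $U\in\dR^{q\times m}$,
\[
|\langle\zeta,U\rangle|\leq\tau|U|_1+4\sqrt{qD_L(\tau,\kappa)+(\tau/\tau_0)^2+t}\ \|U\|_{I+\kappa L}.
\]
\end{lem}
\begin{proof}
Fix $\tau$, and let $f_\kappa(\zeta)=\min_{|Z|_\infty\leq\tau}\|\zeta-Z\|_{(I+\kappa L)^{-1}}$. Then
\begin{equation}\label{Dual}
|\langle\zeta,U\rangle|\leq\tau|U|_1+f_\kappa(\zeta)\,\|U\|_{I+\kappa L}.
\end{equation}
The function $f_\kappa$ is convex, $1$-Lipschitz and non-increasing in $\kappa$. Its square is a sum over the rows, so $\dE f_\kappa(\zeta)\leq\sqrt{qD_L(\tau,\kappa)}$ by (G4).

Put $t'=t+(\tau/\tau_0)^2$ and $d(\kappa)=qD_L(\tau,\kappa)+t'$. For $j\geq1$, let $\kappa^{(j)}$ be the smallest $\kappa$ such that $d(\kappa)\leq2^jt'$, when there is one. By (G1), we have $f_{\kappa^{(j)}}(\zeta)\leq(1+\sqrt2)\sqrt{2^jt'}$ for all such $j$, outside an event of probability at most $\sum_{j\geq1}\de^{-2^jt'}\leq\de^{-t'}$. Given $\kappa$, take the smallest $j\geq1$ with $d(\kappa)\leq2^jt'$. Then $\kappa^{(j)}\leq\kappa$ and $2^jt'\leq2d(\kappa)$, whence $f_\kappa(\zeta)\leq4\sqrt{d(\kappa)}$. Summing over $\tau$, the probability of failure is at most $\de^{-t}(1+\sum_{i\geq0}\de^{-4^i})\leq2\de^{-t}$.
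\end{proof}

\subsection{Theoretical guarantees}\label{SecProThm}

\subsubsection*{Proof of Theorem \ref{ThmMain}}
Write $\delta=\theta-\ts=(\delta_y,\delta_x)$ and $|\delta|_{\lambda,\mu}=\lambda|\delta_y|_1+\mu|\delta_x|_1$. Throughout, $\lambda\geq0$ and $\mu\geq(ns_x)^{-1/2}$. Both $\cR_1$ and $\cR_2$ are at least $(q+t)/n$, and we will take $c\leq1/128$, so we may assume that $n\geq128(q+t)$. The proof has four steps.
\begin{itemize}[label=$\rightarrow$]
\item (Lemma \ref{LemRed}) Turn optimality or stationarity into upper bounds on $G(\wht)-G(\ts)$.
\item (Lemma \ref{LemScore}) Control the score, uniformly in the regularization parameters.
\item (Lemma \ref{LemRE}) Bound the empirical quadratic form from below.
\item (Lemma \ref{LemGrowth}) Deduce a lower bound on $G(\theta)-G(\ts)$ that is valid on all of $\Theta$.
\end{itemize}

\begin{lem}\label{LemRed}
Let $\wht$ be a global minimizer with $\beta>0$, or a stationary point with $1/2\leq\beta<1$ and $\eta s_L^\beta\leq1$. Set $\Delta=G(\wht)-G(\ts)$, $\wh u=u(\wht)$, $\wh P=P(\wht)$ and $P^*=\eta s_L^\beta$. Then
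\[
\Delta\leq6\kappa^*(s_L-\wh u)_+\qquad\text{and}\qquad\Delta+\wh P/2\leq4P^*.
\]
\end{lem}
\begin{proof}
A global minimizer satisfies $\Delta\leq P^*-\wh P$. Both claims follow, because $1-y^\beta\leq\max\{\beta,1\}(1-y)_+$ for $y\geq0$.

Now let $\wht$ be stationary with $1/2\leq\beta<1$. Put $\theta_\eps=\wht+\eps(\ts-\wht)$, and let $\nu$ be the largest eigenvalue of $\wh\Lambda^{-1}\Lambda^*$. By Lemma \ref{LemExp} and the convexity of $H$, the right derivative of $G(\theta_\eps)$ at $0$ is at most $-\Delta-\varphi(\nu)$. Stationarity thus gives
\begin{equation}\label{Stat}
\Delta+\varphi(\nu)\leq\liminf_{\eps\downarrow0}\frac{P(\theta_\eps)-\wh P}{\eps}.
\end{equation}

Suppose first that $\wh u\geq s_L/2$. By convexity, $u(\theta_\eps)\leq\wh u+\eps(s_L-\wh u)$. If $\wh u=0$, then $s_L=0$ and $\Delta\leq0$, which is enough. Otherwise, \eqref{Stat} gives $\Delta\leq\eta\beta\,\wh u^{\beta-1}(s_L-\wh u)$. When $s_L>0$, we have $\wh u^{\beta-1}\leq2s_L^{\beta-1}$. Whether or not $s_L$ vanishes, we obtain $\Delta\leq2\kappa^*(s_L-\wh u)_+$ and $\Delta+\beta\wh P\leq2P^*$.

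Suppose next that $\wh u<s_L/2$. Since $\Lambda_\eps\succeq(1-\eps)\wh\Lambda$ and $\wh\Lambda^{-1}\preceq\nu\Lambda^{*\,-1}$,
\[
\sqrt{u(\theta_\eps)}\leq\frac{\|\wh\Lambda^{-1/2}((1-\eps)\wh\Gamma+\eps\Gamma^*)\|_L}{\sqrt{1-\eps}}\leq\sqrt{\wh u}+\frac{\eps\sqrt{\nu s_L}}{\sqrt{1-\eps}} .
\]
As $2\beta\geq1$, the derivative of $y\mapsto y^{2\beta}$ is at most $2s_L^{\beta-1/2}$ on $[0,\sqrt{s_L}]$. The right-hand side of \eqref{Stat} is therefore at most $2P^*\sqrt\nu$. Using $P^*\leq1$ and $\ln\nu\leq2(\sqrt\nu-1)$, we get
\[
\Delta\leq P^*\big(2\sqrt\nu-\varphi(\nu)\big)\leq P^*(4\sqrt\nu-\nu-1)\leq3P^*.
\]
It remains to observe that $P^*=\kappa^*s_L\leq2\kappa^*(s_L-\wh u)$ and $\wh P\leq P^*$.
\end{proof}

As in \cite{YZ14}, the two blocks of the score at $\ts$ are
\[
A_n=S_{yy}-\Lambda^{*\,-1}-M^*S_{xx}M^{*\top}\qquad\text{and}\qquad B_n=2(S_{yx}+M^*S_{xx}).
\]

\begin{lem}\label{LemScore}
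With probability at least $1-16\de^{-t}$, we have $\|M^*S_{xx}M^{*\top}\|_2\leq32K^5$ and, for all $\lambda$, $\mu$, $\kappa$ and all $\delta$ with $\delta_y$ symmetric,
\[
|\langle A_n,\delta_y\rangle+\langle B_n,\delta_x\rangle|\leq\tfrac14|\delta|_{\lambda,\mu}+C'\sqrt{V(\kappa)}\,\big(\|\delta_y\|_F+\|\delta_x\|_{I+\kappa L}\big).
\]
\end{lem}
\begin{proof}
The noise $E_i=Y_i+M^*X_i$ is independent of $X_i$. Each of $E_i$, $X_i$, $M^*X_i$ and $Y_i$ has covariance $\preceq2K^5I$. Let $\bU_1\in\dR^{n\times q}$ and $\bU_2\in\dR^{n\times m}$ be independent, each with i.i.d.\ centered Gaussian rows of covariance $\preceq2K^5I$. By (G2), $\|\bU_1\|_2^2\leq32K^5n$ with probability at least $1-\de^{-t}$. Applied to the rows $M^*X_i$, this gives the first claim. On this event and given $\bU_1$, the matrix
\[
\zeta=\frac{\sqrt n}{16K^5}\cdot\frac2n\,\bU_1^\top\bU_2
\]
is centered Gaussian with covariance $\preceq I$. So it satisfies the conclusion of Lemma \ref{LemGauss} with probability at least $1-3\de^{-t}$.

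The matrix $B_n=\frac2n\sum_iE_iX_i^\top$ has the form $\frac2n\bU_1^\top\bU_2$. Take $\tau_0=a/\sqrt{s_x}$, and choose $\tau$ on the grid between $a\mu\sqrt n$ and $2a\mu\sqrt n$. Then $(\tau/\tau_0)^2\leq4n\mu^2s_x$. Since $32K^5a=1/8$, we get
\[
|\langle B_n,\delta_x\rangle|\leq\tfrac{\mu}{8}|\delta_x|_1+C'\sqrt{V(\kappa)}\,\|\delta_x\|_{I+\kappa L}.
\]

The matrix $A_n$ is the difference of two matrices of the form $T=\frac1n(\bU^\top\bU-\dE\,\bU^\top\bU)$, where $\bU$ has rows $Y_i$ or $M^*X_i$. We use the standard symmetrization and Gaussian decoupling. Let $T'$ be built from an independent copy $\bU'$. The matrices $\bU_1=(\bU+\bU')/\sqrt2$ and $\bU_2=(\bU-\bU')/\sqrt2$ are independent copies of $\bU$, and $\langle T-T',\delta_y\rangle=\frac2n\langle\bU_1^\top\bU_2,\delta_y\rangle$. Apply Lemma \ref{LemGauss} with $m=q$, $L=0$ and $\tau_0=a$. If $\lambda\sqrt n\geq1$, take $\tau$ between $a\lambda\sqrt n$ and $2a\lambda\sqrt n$. Otherwise take $\tau=0$, and note that $q^2\leq2q^2\de^{-a^2n\lambda^2/2}$. By \eqref{PropD}, with probability at least $1-3\de^{-t}$, for all $\lambda$ and $\delta_y$,
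\begin{equation}\label{Sym}
|\langle T-T',\delta_y\rangle|\leq\tfrac\lambda8|\delta_y|_1+C'\Big(\lambda^2+\frac{q^2\de^{-a^2n\lambda^2/2}+t}{n}\Big)^{1/2}\|\delta_y\|_F .
\end{equation}
For fixed $\delta_y$, the variance of $\langle T',\delta_y\rangle$ is at most $8K^{10}\|\delta_y\|_F^2/n$. Suppose that, for some $(\lambda,\delta_y)$, the quantity $|\langle T,\delta_y\rangle|$ exceeds the right-hand side of \eqref{Sym} by more than $4K^5\|\delta_y\|_F/\sqrt n$. By Chebyshev's inequality, \eqref{Sym} then fails with probability at least $1/2$ given $T$. Hence $T$ itself satisfies \eqref{Sym}, with a larger $C'$, with probability at least $1-6\de^{-t}$. The probabilities of failure add up to $(1+3+6+6)\de^{-t}$.
\end{proof}

The next lemma adapts the use of Gordon's inequality made by Raskutti \textit{et al.} \cite{RWY10}. Let $c_0=1/(64K(K+1))$.

\begin{lem}\label{LemRE}
With probability at least $1-\de^{-t}$, for all $\lambda$, $\mu$ and $\kappa$ such that $V(\kappa)\leq c_0$, and all $v\in\dR^p$ with $\|v\|\leq1$,
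\[
\|v\|_{S_{xx}}^2+\kappa\|v\|_L^2+\mu|v|_1\geq c'\|v\|^2 .
\]
\end{lem}
\begin{proof}
Let $\mu^{(i)}=2^i(ns_x)^{-1/2}$ for $0\leq i\leq1+\log_4n$. Since $\mu^2s_x\leq1$, one of these values lies in $[\mu,2\mu]$, and it satisfies $D_L(a\mu^{(i)}\sqrt n,\kappa)\leq c_0n$. Up to a factor $2$ in $c'$, it is thus enough to treat $\mu=\mu^{(i)}$ and the smallest $\kappa$ with this property. Let
\[
T=\big\{v:\ \|v\|_{\Sigma_{xx}^*}=1,\ \kappa\|v\|_L^2\leq1,\ \mu|v|_1\leq1\big\}.
\]
On $T$ we have $\|v\|_{I+\kappa L}^2\leq K+1$. If $T$ is not empty, (G4) and \eqref{Dual} for a single row give
\[
\dE\max_{v\in T}\langle g,\Sigma_{xx}^{*\,1/2}v\rangle\leq\sqrt K\,\dE\max_{v\in T}\langle g,v\rangle\leq\sqrt K\big(a\sqrt n+\sqrt{(K+1)c_0n}\big)\leq\frac{\sqrt n}{4}.
\]
By (G3) and (G1), with probability at least $1-\de^{-n/32}$, we have $\|v\|_{S_{xx}}\geq1/4$ on $T$. A vector with $\|v\|_{\Sigma_{xx}^*}=1$ that is not in $T$ satisfies $\kappa\|v\|_L^2+\mu|v|_1>1$. By homogeneity, for every $v$,
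\[
\|v\|_{S_{xx}}^2+\kappa\|v\|_L^2+\mu|v|_1\|v\|_{\Sigma_{xx}^*}\geq\tfrac1{16}\|v\|_{\Sigma_{xx}^*}^2 .
\]
The claim follows from \eqref{H} when $\|v\|\leq1$. Finally, $(2+\log_4n)\,\de^{-n/32}\leq\de^{-t}$ because $n\geq128t$.
\end{proof}

From now on, we work on the intersection of these two events, which has probability at least $1-17\de^{-t}$. Let $r=1/(2K)$. The passage from a ball to the whole space in the next lemma is the convexity argument of \cite{RBLZ08,YZ14}.

\begin{lem}\label{LemGrowth}
There are $c_1,c_2,C_1>0$, depending only on $K$, such that the following holds. Let $\kappa,b\geq0$ satisfy $\mathcal E:=V(\kappa)+\kappa s_L+b^2\leq c_1$. Then, for all $\theta\in\Theta$,
\[
\Psi(\theta):=G(\theta)-G(\ts)+\tfrac\kappa4\big(u(\theta)-s_L\big)-\tfrac12|\delta|_{\lambda,\mu}-b\|\delta\|_F\ \geq\ c_2\min\{\|\delta\|_F^2,r^2\}-C_1\mathcal E .
\]
\end{lem}
\begin{proof}
Assume first that $\|\delta\|_F\leq r$ and $V(\kappa)\leq c_0$. Then $\Lambda\preceq2KI_q$, and the eigenvalues $\nu_i$ of $\Lambda^{*\,-1}\Lambda$ lie in $[1/2,3/2]$, where $\varphi(\nu)\geq(\nu-1)^2/5$. By Lemma \ref{LemExp}, the unpenalized part of $G(\theta)-G(\ts)$ equals $\langle A_n,\delta_y\rangle+\langle B_n,\delta_x\rangle$ plus
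\[
\sum_i\varphi(\nu_i)+\tr(\Lambda^{-1}WS_{xx}W^\top)\geq\frac{\|\delta_y\|_F^2}{5K^2}+\frac{\|W\|_{S_{xx}}^2}{2K}\geq c'\big(\|\delta_y\|_F^2+\|\delta_x\|_{S_{xx}}^2\big).
\]
Here $W=\delta_x-\delta_yM^*$, and the last step uses $\|\delta_x\|_{S_{xx}}^2\leq2\|W\|_{S_{xx}}^2+64K^5\|\delta_y\|_F^2$. The diagonal of $\Lambda^*$ belongs to $S$. By the triangle and Cauchy--Schwarz inequalities, the $\ell_1$ part of $G(\theta)-G(\ts)$ is thus at least
\[
|\delta|_{\lambda,\mu}-2\sqrt{\lambda^2s_y+\mu^2s_x}\,\|\delta\|_F .
\]
Also, $\|\delta_x\|_L^2\leq2\|\Gamma\|_L^2+2\|\Gamma^*\|_L^2\leq4Ku(\theta)+2Ks_L$, so that
\[
\tfrac\kappa4\big(u(\theta)-s_L\big)\geq\tfrac{\kappa}{16K}\|\delta_x\|_L^2-\kappa s_L .
\]
We add these three bounds and use Lemma \ref{LemScore}. A quarter of $|\delta|_{\lambda,\mu}$ is left over, and we find
\begin{align*}
\Psi(\theta)\geq{}&c'\big(\|\delta_y\|_F^2+\|\delta_x\|_{S_{xx}}^2+\kappa\|\delta_x\|_L^2+\mu|\delta_x|_1\big)\\
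&-\big(C'\sqrt{V(\kappa)}+b\big)\big(\|\delta_y\|_F+\|\delta_x\|_{I+\kappa L}\big)-\kappa s_L .
\end{align*}
By Lemma \ref{LemRE}, applied to each row of $\delta_x$, the first line is at least $c'(\|\delta_y\|_F^2+\|\delta_x\|_{I+\kappa L}^2)$. Young's inequality then gives $\Psi(\theta)\geq c_2\|\delta\|_F^2-C_1\mathcal E$ for suitable $c_2$ and $C_1$.

Set $c_1=\min\{c_0,c_2r^2/C_1\}$. The function $\Psi$ vanishes at $\ts$ and is convex along each ray starting from $\ts$. So, if $\|\delta\|_F>r$,
\[
\Psi(\theta)\geq\frac{\|\delta\|_F}{r}\,\Psi\Big(\ts+\frac{r\delta}{\|\delta\|_F}\Big)\geq\frac{\|\delta\|_F}{r}\,(c_2r^2-C_1\mathcal E)\geq c_2r^2-C_1\mathcal E .\qedhere
\]
\end{proof}

We can now finish the proof, with the constants $c$ and $C$ given in \eqref{Cst}. Let $\delta=\wht-\ts$ and $d=\min\{\|\delta\|_F^2,r^2\}$. Since $Cc<r^2$, it is enough to prove (i) and (ii) with $d$ in place of $\|\delta\|_F^2$.

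For (i), take $\kappa=0$ and $b^2=\cR_1-V(0)$, so that $\mathcal E=\cR_1$. Lemma \ref{LemExp} gives $s_L-\wh u\leq\langle C_A,\delta_y\rangle-\langle C_B,\delta_x\rangle$. By Lemma \ref{LemRed} and the Cauchy--Schwarz inequality,
\[
\Delta\leq6\kappa^*\Big(\sum_{i,j}|(C_A)_{ij}||(\delta_y)_{ij}|+\sum_{i,j}|(C_B)_{ij}||(\delta_x)_{ij}|\Big)\leq\tfrac12|\delta|_{\lambda,\mu}+\tfrac b2\|\delta\|_F .
\]
Hence $\Psi(\wht)\leq0$, and Lemma \ref{LemGrowth} gives $c_2d\leq C_1\cR_1$.

For (ii), take $b=0$ and $\kappa=\kappa_\rho$, with $\rho$ chosen below. For every $\theta$,
\begin{equation}\label{Chord}
\kappa_\rho\,u(\theta)=\rho\,\big(P(\theta)/\rho\big)^{1/\beta}.
\end{equation}
If $\beta\geq1$, choose $\rho$ such that $P^*+V(\kappa_\rho)+\rho\leq2\cR_2$. By \eqref{Chord}, $\kappa_\rho u\leq\rho+P$ on $\Theta$. It follows that $\mathcal E\leq2\cR_2\leq c_1$ and, by Lemma \ref{LemRed}, that
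\[
\Psi(\wht)\leq\Delta+(\rho+\wh P)/4\leq8\cR_2-\wh P/4 .
\]
Lemma \ref{LemGrowth} yields $c_2d+\wh P/4\leq(8+2C_1)\cR_2$.

If $\beta<1$, choose $\rho=\max\{\wh P,\cR_2\}$. This random choice is allowed because the lemmas are uniform in $\kappa$. We have $\rho\leq q/\beta$ by Lemma \ref{LemScale}, and $P^*\leq\rho$ by \eqref{R2}. So \eqref{Chord} gives $\kappa_\rho s_L\leq P^*$ and $\kappa_\rho\wh u\leq\wh P$. By the definition of $\cR_2$,
\[
\mathcal E\leq V(\kappa_\rho)+P^*\leq\cR_2+c\beta\rho/q\leq\min\{2c,\ 2\cR_2+c\wh P\}.
\]
Moreover, $\Psi(\wht)\leq\Delta+\wh P/4\leq4\cR_2-\wh P/4$. Since $2c\leq c_1$ and $C_1c\leq1/8$, Lemma \ref{LemGrowth} yields $c_2d+\wh P/8\leq(4+2C_1)\cR_2$. In both cases, $d+\wh P\leq C\cR_2$. \hfill\qedsymbol

\subsection{Consequences of the main bound}\label{SecProCons}

\subsubsection*{Proof of Proposition \ref{PropRates}}
If $\mu\geq\mu_0$, then \eqref{PropD} gives $qD_L(a\mu\sqrt n,0)\leq s_x\leq n\mu^2s_x$. If $\lambda\geq\lambda_0$, then $q^2\de^{-a^2n\lambda^2/2}+q\leq2s_y\leq n\lambda^2s_y$. This proves (i), where the two sums in $\cR_1$ vanish.

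For (ii), note that $s_L=\frac12\langle\Gamma^*,C_B\rangle$ and $|\Gamma^*|_1\leq K\sqrt{qs_x}$. Hence $\eta s_L^\beta\leq\kappa^*s_L\leq K\mu\sqrt{qs_x}/24$. As $\|C_A\|_F\leq\tr C_A\leq Ks_L$, the first sum in $\cR_1$ is at most $K^4q\mu^2s_x/4$. The second sum vanishes, and $V(0)\leq2\mu^2s_x+(2q^2+t)/n$.

For (iii), we have $\eta s_L^\beta\leq\rho$ and $\kappa_\rho=\rho R^{-2}$, so $V(\kappa_\rho)\leq c\rho/(2q_\beta)$ by \eqref{PropD}. This settles the case $\beta\geq1$. If $1/2\leq\beta<1$, then for any $\rho'>0$,
\[
\kappa_{\rho'}=\kappa_\rho\,(\rho/\rho')^{1/\beta-1}\geq\kappa_\rho\min\{1,\rho/\rho'\}.
\]
The last bound in \eqref{PropD} gives $V(\kappa_{\rho'})\leq\frac{c}{2q}\max\{\rho,\rho'\}\leq\rho+c\beta\rho'/q$, and thus $\cR_2\leq2\rho$. \hfill\qedsymbol

\subsubsection*{Proof of Proposition \ref{PropOracle}}
We use a change of measure. Let $d=\|\bar\theta-\ts\|_F$, where we may assume $d^2\leq\bar c$. Let $\dP^*$ and $\bar\dP$ be the laws of the sample under $\ts$ and $\bar\theta$, with the same $\Sigma_{xx}^*$. The precision matrix of $(Y_i,X_i)$ under $\theta$ has blocks $\Lambda$, $\Gamma$ and $\Sigma_{xx}^{*\,-1}+\Gamma^\top\Lambda^{-1}\Gamma$. By \eqref{H}, the two precision matrices $\Omega^*$ and $\bar\Omega$ satisfy $\|\Omega^*-\bar\Omega\|_F\leq C'd$ and $\|\bar\Omega^{-1}\|_2\leq C'$. The eigenvalues $1+\eps_j$ of $\bar\Omega^{-1}\Omega^*$ therefore satisfy $\sum_j\eps_j^2\leq C_2d^2$, for some $C_2$ depending only on $K$. If $\bar c$ is small, then $|\eps_j|\leq1/4$, and a Gaussian integral gives
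\[
\int\Big(\frac{\mathrm d\dP^*}{\mathrm d\bar\dP}\Big)^2\mathrm d\bar\dP=\prod_j\Big(1+\frac{\eps_j^2}{1+2\eps_j}\Big)^{n/2}\leq\de^{C_2nd^2}.
\]
Apply Theorem \ref{ThmMain} under $\bar\dP$, with $t$ replaced by $2t+C_2nd^2$. This replaces each $\cR_i$ by at most $2\cR_i+C_2d^2$. By the Cauchy--Schwarz inequality, the exceptional set of samples has $\dP^*$-probability at most $\sqrt{17}\,\de^{-t}$. Outside this set, $\|\wht-\bar\theta\|_F^2\leq C(2+C_2)\bar\cR$ whenever $(2+C_2)\bar\cR\leq c$. The triangle inequality concludes. \hfill\qedsymbol

\subsection{Geometry of the objective}\label{SecProGeo}

The positive parts of Theorems \ref{ThmDet} and \ref{ThmStat} both rest on the following deterministic lemma.

\begin{lem}\label{LemComp}
Let $1/2<\beta<1$ and $\omega=(2\beta-1)/(1-\beta)$. If $\theta_0$ is a stationary point with $\beta P(\theta_0)\leq\omega$, then $F(\theta)\geq F(\theta_0)$ for every $\theta\in\Theta$ with $\beta P(\theta)\leq\omega$.
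\end{lem}
\begin{proof}
Suppose that $P(\theta_0)=0$. Then $P(\theta_0+\eps(\theta-\theta_0))=O(\eps^{2\beta})=o(\eps)$, so $\theta_0$ is stationary for the convex function $G$. It minimizes both $G$ and $P$, hence also $F$.

Suppose now that $P(\theta_0)>0$. Let $\kappa_0=\eta\beta\,u(\theta_0)^{\beta-1}$ and $N=\kappa_0u(\theta_0)=\beta P(\theta_0)\in(0,\omega]$. The functions $F$ and $G_{\kappa_0}$ have the same directional derivatives at $\theta_0$, and these are non-negative. By Lemma \ref{LemExp} and the convexity of $H$,
\[
G_{\kappa_0}(\theta)-G_{\kappa_0}(\theta_0)\geq\tr(\Lambda_0^{-1}\Lambda)-q-\ln\det(\Lambda_0^{-1}\Lambda)+\kappa_0\big\langle\Lambda,(M-M_0)L(M-M_0)^\top\big\rangle .
\]
For $z>0$, add $\kappa_0(1/z-1)u(\theta)=\kappa_0(1/z-1)\langle\Lambda,MLM^\top\rangle$ to both sides, and use the identity
\[
(M-M_0)L(M-M_0)^\top+\Big(\frac1z-1\Big)MLM^\top=\frac1z(M-zM_0)L(M-zM_0)^\top+(1-z)M_0LM_0^\top .
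\]
With $J=\Lambda_0^{-1}+(1-z)\kappa_0M_0LM_0^\top$, we get
\[
G_{\kappa_0/z}(\theta)-G_{\kappa_0}(\theta_0)\geq\tr(J\Lambda)-q-\ln\det(\Lambda_0^{-1}\Lambda).
\]
The matrix $\kappa_0\Lambda_0^{1/2}M_0LM_0^\top\Lambda_0^{1/2}$ has eigenvalues $N_1,\dots,N_q\geq0$, whose sum is $N$. If $1+(1-z)N>0$, then $J$ is positive definite and the right-hand side is smallest at $\Lambda=J^{-1}$. In that case,
\begin{equation}\label{Key}
G_{\kappa_0/z}(\theta)-G_{\kappa_0}(\theta_0)\geq\ln\prod_{j=1}^q\big(1+(1-z)N_j\big)\geq\ln\big(1+(1-z)N\big).
\end{equation}
The last step holds because the numbers $(1-z)N_j$ have the same sign and exceed $-1$.

By continuity along the segment from $\theta$ to $\theta_0$, we may assume that $u(\theta)>0$. Take $z=(u(\theta)/u(\theta_0))^{1-\beta}$. Since $1+\omega=\beta/(1-\beta)$, we have
\[
\beta P(\theta)=(\kappa_0/z)\,u(\theta)=Nz^{1+\omega}.
\]
So both $z$ and $1$ belong to the interval $I=\{x>0:\ Nx^{1+\omega}\leq\omega\}$. On $I$, the function $x\mapsto1+(1-x)N-x^{-\omega}$ has derivative $\omega x^{-1-\omega}-N\geq0$, and it vanishes at $1$. Consequently,
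\[
0<1+(1-x)N\leq x^{-\omega}\ \ \text{for }0<x\leq1,\qquad1+(1-x)N\geq x^{-\omega}>0\ \ \text{for }x\in I,\ x\geq1 .
\]
In particular \eqref{Key} applies, and it gives $F(\theta)-F(\theta_0)\geq h(z)$, where
\[
h(x)=\ln\big(1+(1-x)N\big)+\frac{N(x^{1+\omega}-1)}{1+\omega}.
\]
The derivative $h'(x)=N\big(x^\omega-(1+(1-x)N)^{-1}\big)$ is non-positive for $x\leq1$ and non-negative on the rest of $I$. Hence $h(z)\geq h(1)=0$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{ThmDet}}
For $\beta\geq1$, part (i) follows from convexity. For $\frac{q+1}{q+2}\leq\beta<1$, we have $\omega\geq q$, and part (i) follows from Lemma \ref{LemComp} together with parts (i) and (ii) of Lemma \ref{LemScale}.

For (ii), the condition on $\beta$ reads $(1-\beta)(2+q)>1$. Choose $\alpha\in(0,1)$ such that $N=\alpha q$ satisfies
\begin{equation}\label{Gap}
(1-\beta)(2+N)>1 .
\end{equation}
Take $p=2^q$, $n=p+q$, $\lambda=0$ and $\mu=1$. We construct a sample for which $F$ has a saddle point $\theta_0$, and then we find a local minimizer on each side of it.

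\smallskip
\noindent\emph{Step 1: the point $\theta_0$.} Let $\eps=(1-\alpha)/2$. Let $T$ be the lower triangular $q\times q$ matrix with entries $\eps$ on the diagonal and $-2\alpha$ below it. If $\mathbf 1$ is the vector of ones, then
\[
I_q=\eps I_q+\alpha\mathbf 1\mathbf 1^\top+\sym(T).
\]
Let $Z$ be the $q\times p$ matrix whose columns are all the vectors of $\{-1,1\}^q$, so that $ZZ^\top=pI_q$. For $d>1$, define
\[
\Lambda_0=\operatorname{diag}(d^2,d^4,\dots,d^{2q}),\qquad\widetilde T=\Lambda_0^{-1/2}T\Lambda_0^{1/2},\qquad\Gamma_0=\frac1p\,\widetilde T^\top Z,\qquad m=\sqrt\alpha\,\Lambda_0^{-1/2}\mathbf 1 .
\]
As $d\to\infty$, $\widetilde T$ tends to $\eps I_q$. Fix $d$ so large that every entry of $\Gamma_0$ is non-zero and has the sign of the corresponding entry of $Z$. We have $ZM_0^\top=\widetilde T\Lambda_0^{-1}=\Lambda_0^{-1/2}T\Lambda_0^{-1/2}$, and therefore
\begin{equation}\label{KKT}
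\Lambda_0^{-1}=\eps\Lambda_0^{-1}+mm^\top+\sym(ZM_0^\top)\qquad\text{and}\qquad m^\top\Lambda_0m=N .
\end{equation}

\smallskip
\noindent\emph{Step 2: the structure matrix and the sample.} The matrices $M_0$ and $Z$ have rank $q<p$ and the same row space. So there is a vector $v$ outside this row space with $M_0v=m$, and then a vector $w$ with $Zw=-2m$ and $v^\top w=1$. Let $L=vv^\top$, so that $u(\theta_0)=N$. For $b>0$, set
\[
S_{ee}=\eps\Lambda_0^{-1},\qquad S_{ex}=-mv^\top-\frac Z2\qquad\text{and}\qquad S_{xx}=b\Big(I_p-\frac{ww^\top}{\|w\|^2}\Big).
\]
Note that $S_{ex}w=0$. For large $b$, the symmetric matrix with blocks $S_{ee}$, $S_{ex}$ and $S_{xx}$ is thus positive semi-definite, with kernel spanned by $(0,w)$. It is the empirical second moment matrix of some vectors $(E_i,X_i)$, $1\leq i\leq n$. Put $Y_i=E_i-M_0X_i$. The description of the kernel shows that $S_{yy}$ is invertible.

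Let $W=\Gamma-\Lambda M_0$. Then $\Lambda Y_i+\Gamma X_i=\Lambda E_i+WX_i$ and, near $\theta_0$, $|\Gamma|_1=\langle Z,W+\Lambda M_0\rangle$. By \eqref{DefH} and \eqref{KKT}, the function $G_1=G+u$ is given near $\theta_0$ by
\begin{align*}
G_1(\theta)={}&-\ln\det\Lambda+\big\langle\Lambda,S_{ee}+mm^\top+\sym(ZM_0^\top)\big\rangle+\big\langle W,2S_{ex}+2mv^\top+Z\big\rangle\\
&+\tr\big(\Lambda^{-1}W(S_{xx}+L)W^\top\big)\\
={}&-\ln\det\Lambda+\langle\Lambda,\Lambda_0^{-1}\rangle+\tr\big(\Lambda^{-1}W(S_{xx}+L)W^\top\big).
\end{align*}
So $\theta_0$ is a local minimizer of the convex function $G_1$, hence a global one. In particular, for every $\eta$, it minimizes $F$ on the level set $\{u=N\}$.

\smallskip
\noindent\emph{Step 3: a descent curve.} For small $x$, define $\theta_x$ by $\Lambda_x=(\Lambda_0^{-1}-x\,mm^\top)^{-1}$ and $M_x=M_0+x\,mw^\top$. Since $m^\top\Lambda_xm=N/(1-xN)$ and $w^\top(S_{xx}+L)w=1$,
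\begin{align*}
u(\theta_x)&=\frac{(1+x)^2N}{1-xN}=N+xN(2+N)+O(x^2),\\
G_1(\theta_x)-G_1(\theta_0)&=\varphi\Big(\frac1{1-xN}\Big)+\frac{x^2N}{1-xN}=\frac{x^2}{2}N(2+N)+O(x^3).
\end{align*}
Take $\eta=N^{1-\beta}/\beta$. At $y=N$, the function $y\mapsto\eta y^\beta-y$ has first derivative $0$ and second derivative $(\beta-1)/N$. Therefore
\[
F(\theta_x)-F(\theta_0)=\frac{x^2}{2}N(2+N)\big[1-(1-\beta)(2+N)\big]+O(x^3).
\]
By \eqref{Gap}, this is negative for all small $x\neq0$, while $u(\theta_x)-N$ has the sign of $x$.

\smallskip
\noindent\emph{Step 4: two local minimizers.} Let $f_-$, $f_0$ and $f_+$ be the minima of $F$ over $\{u\leq N\}$, $\{u=N\}$ and $\{u\geq N\}$. They are attained, by Lemma \ref{LemScale}, and Steps 2 and 3 show that $f_-<f_0$ and $f_+<f_0$. If $f_-=f_+$, increase $\eta$ slightly. Then $f_--\eta N^\beta$ decreases strictly, $f_+-\eta N^\beta$ does not decrease, and the two strict inequalities persist. So we may assume that
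\begin{equation}\label{Three}
f_-\neq f_+\qquad\text{and}\qquad\max\{f_-,f_+\}<f_0 .
\end{equation}
The larger of $f_-$ and $f_+$ is then attained in the interior of its region, at a local minimizer that is not global. Finally, keep the three regions fixed. By part (iii) of Lemma \ref{LemScale}, the three minima depend continuously on the sample and on $L$. So \eqref{Three} remains true when a small multiple of $I_p$ is added to $L$ and the sample varies in a small open set. \hfill\qedsymbol

\subsubsection*{Proof of Theorem \ref{ThmStat}}
Almost surely $S_{yy}$ is invertible, so part (iii) of Lemma \ref{LemScale} applies. For (i), only $\beta<1$ needs a proof. A global minimizer exists, and it is stationary. By \eqref{R2}, we have $\eta s_L^\beta\leq c\leq1$. Theorem \ref{ThmMain} then shows that every stationary point satisfies $\beta P(\wht)\leq C\cR_2\leq2\beta-1\leq\omega$. By Lemma \ref{LemComp}, all stationary points give the same value to $F$.

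For (ii), let $\theta_0$ minimize $G$ over $\{\theta\in\Theta:\ \Gamma L=0\}$. For $\theta$ near $\theta_0$, let $\theta'$ be obtained by projecting the rows of $\Gamma$ orthogonally onto the kernel of $L$. The convex function $G$ is Lipschitz near $\theta_0$, with some constant $k_1$. We also have $u(\theta)\geq k_2\|\theta-\theta'\|_F^2$ near $\theta_0$, for some $k_2>0$. As $G(\theta')\geq G(\theta_0)=F(\theta_0)$,
\[
F(\theta)-F(\theta_0)\geq-k_1\|\theta-\theta'\|_F+\eta k_2^\beta\|\theta-\theta'\|_F^{2\beta}.
\]
Since $2\beta<1$, this is non-negative in a neighborhood of $\theta_0$. \hfill\qedsymbol

\appendix
\section{Some constants}

We list the constants in the order in which they are chosen. The first ones are explicit:
\[
a=\frac1{256K^5},\qquad c_0=\frac1{64K(K+1)},\qquad r=\frac1{2K}.
\]
The proof of Lemma \ref{LemGrowth} then provides $c_2$, $C_1$ and $c_1=\min\{c_0,c_2r^2/C_1\}$. None of these depends on the constant $c$ that enters the definition of $\cR_2$. Theorem \ref{ThmMain} holds with
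\begin{equation}\label{Cst}
C=(8+2C_1)\max\Big\{8,\frac1{c_2}\Big\}\qquad\text{and}\qquad c=\min\Big\{\frac{c_1}2,\ \frac1{8C_1},\ \frac{r^2}{2C}\Big\}.
\end{equation}

\end{document}
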